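\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}

\title{Gauss-Newton Temporal Difference Learning with\\ Optimal Sample Complexity and Nearly Minimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ke, Zhang and Wen showed that Gauss-Newton Temporal Difference (GNTD) learning with a two-layer ReLU network reaches squared error $\varepsilon$ from $\tilde O(\varepsilon^{-1})$ samples. Their bound needs width $\Omega(\varepsilon^{-3})$ and hides a polynomial dependence on the conditioning of the network. We remove both limitations. At a width independent of $\varepsilon$, the same update applied to one reused batch needs
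\[
O\Big(\Big(\frac{|\cS|}{(1-\gamma)^3}+\frac{|\cS||\cA|}{(1-\gamma)^2}\Big)\frac1\varepsilon\Big)
\]
i.i.d.\ or Markovian samples, plus a burn-in independent of $\varepsilon$. A lower bound for all estimators matches this rate up to a universal constant. We also determine the width nearly exactly. Let $\chi$ be the least number of linearly independent sets that cover the features, and let $\Delta$ be their angular separation. With a paired initialization of large scale, width $\tilde O(\chi/\Delta)$ suffices for the optimal rate on every set of non-parallel features, while width below $\chi$ leaves a positive error for almost every reward. For general smooth approximation, we improve the sample complexity of GNTD from $\tilde O(\varepsilon^{-1.5})$ to $\tilde O(\varepsilon^{-1})$.
\end{abstract}

\section{Introduction}
Many reinforcement learning methods rely on an estimate of the Q function $Q^\pi$ of a policy $\pi$, and this estimate is often a neural network $Q(\theta)$. Let $T^\pi$ be the Bellman operator and $\mu$ the stationary distribution of the state-action pairs. Training usually freezes a target $\theta^k$ and decreases
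\begin{equation}\label{eq:loss}
\|Q(\theta)-T^\pi Q(\theta^k)\|_\mu^2 .
\end{equation}
Temporal difference (TD) learning takes one stochastic gradient step on \eqref{eq:loss}, and fitted Q-iteration minimizes it. The GNTD method of Ke, Zhang and Wen \cite{KZW} takes one damped Gauss-Newton step. As in that work, $\theta$ is called $\varepsilon$-optimal if $\|Q(\theta)-Q^\pi\|_\mu^2\le\varepsilon$.

Write $n=|\cS||\cA|$ and $H=(1-\gamma)^{-1}$. For a two-layer ReLU network of width $m=\Omega(n^3/\delta^2)$, the main result of \cite[Theorem 3.2]{KZW} states that, with probability $1-\delta$,
\begin{equation}\label{eq:old}
\|Q(\theta^K)-Q^\pi\|_\mu\le\Big(1-\frac\beta H\Big)^K\|Q(\theta^0)-Q^\pi\|_\mu
+C'H^2\Big(\frac{\log(NK/\delta)}{\sqrt N}+\omega+m^{-1/6}\Big).
\end{equation}
Here $\beta$ is the step size, $\omega$ the damping and $N$ the size of each i.i.d.\ batch. The constant $C'$ grows polynomially in $1/\lambda_0$, where $\lambda_0\le1/(2n)$ is the least eigenvalue of a weighted Gram matrix. So \eqref{eq:old} requires a wider network for each higher accuracy, and more samples for worse conditioned features. This paper shows that neither is necessary, and identifies the sample size and the width that are.

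\subsection{Contributions}
\begin{itemize}
\item For the algorithm, network and initialization of \cite{KZW}, we remove the terms $\omega$ and $m^{-1/6}$ from \eqref{eq:old}, remove $\lambda_0$ from the sample size, and allow Markovian data. For rewards bounded by one, the leading term of the sample complexity is $\tilde O(nH^3/\varepsilon)$. If one batch is reused, it is $O((|\cS|H^3+nH^2)/\varepsilon)$ (Theorem~\ref{thm:main}). The latter is minimax optimal up to a universal constant (Theorem~\ref{thm:lower}).
\item With a paired initialization of large scale, the same guarantees hold at width $O(\chi\Delta^{-1}\log^{3/2}(n/\delta))$, whereas every training method needs width $\chi$ (Theorem~\ref{thm:width}). Thus, for each feature set with constant separation, GNTD is sample optimal at a width within a polylogarithmic factor of the least possible for that set. The features need not be random, isotropic or in general position.
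\item Under the smoothness assumptions of \cite{KZW}, we improve $\tilde O(\varepsilon^{-1.5})$ to $\tilde O(\varepsilon^{-1})$ (Theorem~\ref{thm:smooth}).
\end{itemize}
Like \eqref{eq:old}, these results concern finite MDPs. We do not claim that the burn-in is optimal, nor the width under the unpaired initialization.

\subsection{Related Work}
Early analyses of neural TD need $\tilde O(\varepsilon^{-2})$ samples \cite{CYLW,XG}. Ke, Wen and Zhang \cite{KWZ} obtain $\tilde O(\varepsilon^{-1})$ for projected TD with Markovian data. They cover deep smooth networks, which we do not, but they need width $\Omega(\varepsilon^{-2})$, and their leading term contains the mixing time and the inverse square of a Gram eigenvalue. For linear and kernel methods, sharp statistical bounds appear in \cite{LLP,LWC,DW}. The last of these already confines mixing to a burn-in in the well-specified case. For tabular TD, Peng \cite{Peng} reaches squared sup-norm error $\varepsilon$ with $\tilde O(H^3/(\mu_{\min}\varepsilon)+\tau/\mu_{\min})$ transitions, where $\tau$ is the mixing time. His burn-in is smaller than ours, while our leading term, for the weaker $\mu$-norm, is free of $\mu_{\min}$. We use the total variance argument of Azar, Munos and Kappen \cite{AMK}.

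The idea that kernel preconditioning makes a neural update nearly tabular is due to Achiam, Knight and Abbeel \cite{AKA}. Our control of the activation patterns follows \cite{DZPS,ZMG}, and large paired initializations come from lazy training \cite{COB,Dan}.

The closest result on width is by Bubeck, Eldan, Lee and Mikulincer \cite{BELM}. They fit separated data in $\mathbb R^d$ with $\tilde O((n/d)\log(1/\varepsilon))$ randomly gated neurons, provided that the data are nearly isotropic; see also \cite{Dan} for random data. Full rank of the Jacobian is studied in \cite{KMTM}, and full rank of the hidden layer, which requires $m\ge n$, in \cite{BRS}. We dispense with isotropy by a Forster--Tyler rescaling \cite{For,SBP} that is applied only in the proof and leaves the gates unchanged.

\section{Gauss-Newton Temporal Difference (GNTD) Learning}
\subsection{Preliminaries}
Consider a finite MDP $(\cS,\cA,\mathbb P,r,\gamma)$ with $|r|\le R$. Put $\cX=\cS\times\cA$ and $n=|\cX|\ge2$. For $x=(s,a)$ and $x'=(s',a')$ let
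\[
P(x,x')=\mathbb P(s'|s,a)\pi(a'|s'),\qquad T^\pi Q=r+\gamma PQ,\qquad L=I-\gamma P,\qquad Q^\pi=L^{-1}r .
\]
Let $\mu$ be stationary for $P$, $U=\diag(\mu)$ and $\|f\|_\mu^2=f^\top Uf$. In the induced operator norm, Jensen's inequality gives $\|P\|_\mu\le1$, so $\|L\|_\mu\le2$ and $\|L^{-1}\|_\mu\le H$. We write $\one_x$ for the indicator vector of $x$. The symbols $c,C,C_1,C_2$ denote positive universal constants, and $C_1$ is always taken sufficiently large.

\subsection{The GNTD Method}
Let $J(\theta)$ be the Jacobian of $Q(\theta)\in\mathbb R^n$, and write $Q^k=Q(\theta^k)$, $J^k=J(\theta^k)$. Given a batch $\cD_k$ of $N$ transitions $(x_t,r(x_t),x_t')$, the update of \cite{KZW} is
\begin{equation}\label{eq:gntd}
\begin{gathered}
\theta^{k+1}=\theta^k+\beta d^k,\qquad d^k=-(\hat\Sigma^k+\omega I)^{-1}\hat g^k,\qquad
\hat\Sigma^k=\frac1N\sum_{t\in\cD_k}\nabla Q(x_t;\theta^k)\nabla Q(x_t;\theta^k)^\top,\\
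\hat g^k=\frac1N\sum_{t\in\cD_k}\big(Q^k(x_t)-r(x_t)-\gamma Q^k(x_t')\big)\nabla Q(x_t;\theta^k).
\end{gathered}
\end{equation}
With \emph{fresh batches}, as in \cite{KZW}, the $\cD_k$ are consecutive blocks of the data, and $K$ iterations use $NK$ samples. With \emph{replay}, $\cD_k=\cD_0$ for all $k$, and $N$ samples are used in total.

Let $\hat\mu_k$ and $\hat P_k$ be the empirical distribution of $x_t$ and the empirical transition matrix in $\cD_k$. Rows of unvisited pairs are arbitrary and play no role. Define
\[
\hat U_k=\diag(\hat\mu_k),\qquad W_k=\hat U_kU^{-1},\qquad \hat T_kQ=r+\gamma\hat P_kQ,\qquad y^k=\hat T_kQ^k-Q^k .
\]
Then $\hat\Sigma^k=(J^k)^\top\hat U_kJ^k$ and $\hat g^k=-(J^k)^\top\hat U_ky^k$.

\section{Convergence Results of GNTD Learning}\label{sec:results}
Throughout, $\delta\in(0,1/2]$, $\beta\in(0,1]$ and $q=1-\beta/(2H)$.

\begin{assumption}\label{as:data}
We have $\mu_{\min}=\min_x\mu(x)>0$. The data are independent of the initialization and follow one of two models.
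\begin{itemize}
\item[(i)] The transitions are i.i.d., with $x_t\sim\mu$ and $x_t'\sim P(x_t,\cdot)$. In this case $\tau=1$.
\item[(ii)] They form one trajectory, with $x_1\sim\mu$ and $x_t'=x_{t+1}$. The chain is irreducible and aperiodic, and $\tau=\min\{t\ge1:\max_x\|P^t(x,\cdot)-\mu\|_{\rm TV}\le1/8\}$.
\end{itemize}
\end{assumption}

\subsection{Neural Network Approximation}
The network is
\begin{equation}\label{eq:net}
Q(x;\theta)=\frac1{\sqrt m}\sum_{j=1}^mb_j\max\{0,\phi_x^\top\theta_j\},
\end{equation}
with fixed signs $b_j$ and ReLU derivative $\one\{z>0\}$. We call $\one\{\phi_x^\top\theta_j>0\}$ the \emph{gate} of neuron $j$ at $x$. The \emph{independent initialization} of \cite{KZW} draws all $\theta_j^0\sim\mathcal N(0,\nu^2I)$ and $b_j\sim{\rm Unif}\{\pm1\}$ independently.

\begin{assumption}\label{as:feat}
The features $\phi_x\in\mathbb R^d$ satisfy $0<\|\phi_x\|\le1$, and no two are parallel.
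\end{assumption}

Let $G(\theta)=U^{1/2}J(\theta)J(\theta)^\top U^{1/2}$ and $\lambda_0=\lambda_{\min}(\E G(\theta^0))$. Assumption~\ref{as:feat} implies $\lambda_0>0$ \cite{DZPS}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:data} and~\ref{as:feat} hold, and use the independent initialization with any $\nu>0$. Put $\lambda=\lambda_0/4$ and $D=HR+\nu\sqrt{2\log(12n/\delta)}$. Suppose that $0<\omega\le\lambda^{3/2}/(40H)$ and
\begin{equation}\label{eq:m1}
m\ge C_1H^4D^2/(\nu^2\lambda_0^4).
\end{equation}
\begin{itemize}
\item[(a)] With fresh batches, let $\ell=\log(nK/\delta)$ and $N\ge C_1\big(\tau H^2/\mu_{\min}+n(\beta K/H)^2\big)\ell$. Then, with probability at least $1-\delta$,
\[
\|Q^K-Q^\pi\|_\mu\le q^K\|Q^0-Q^\pi\|_\mu+C_2HR\sqrt{n\ell/N}.
\]
\item[(b)] With replay, let $N\ge C_1\tau H^2\log(n/\delta)/\mu_{\min}$. Then, with probability at least $1-\delta$, for all $K\ge0$,
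\[
\|Q^K-Q^\pi\|_\mu\le2HDq^K+C_2R\sqrt{\frac{(|\cS|H^3+nH^2)\log(1/\delta)}N}.
\]
\end{itemize}
\end{theorem}

Neither $m$ nor $\omega$ depends on $\varepsilon$. For fixed $H,R,\nu$, condition \eqref{eq:m1} reads $m\gtrsim\lambda_0^{-4}\log(n/\delta)$. The Jacobian estimate used in \cite{KZW} requires $m\gtrsim\lambda_0^{-4}n^3/\delta^2$ once its dependence on $\lambda_0$ is made explicit.

Take $\beta$ constant and $K=\Theta(H\log(HD/\sqrt\varepsilon))$. Part (a) gives an $\varepsilon$-optimal point from $\tilde O(nH^3R^2/\varepsilon+\tau H^3/\mu_{\min})$ samples. Part (b) gives one from
\begin{equation}\label{eq:rate}
O\Big(\frac{(|\cS|H^3+nH^2)R^2}\varepsilon\log\frac1\delta+\frac{\tau H^2}{\mu_{\min}}\log\frac n\delta\Big)
\end{equation}
samples. The features do not enter either count. Both powers of $H$ in the leading term of \eqref{eq:rate} are necessary.

\begin{theorem}\label{thm:lower}
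Let $\gamma\ge1/2$, let $|\cS|\ge4$ be even, let $\pi$ be uniform, and let $T\ge nH$. In either sampling model, for every estimator $\tilde Q$ based on $T$ transitions, there is an MDP satisfying Assumption~\ref{as:data}, with $\mu_{\min}\ge1/(5nH)$ and $\tau\le CH$, on which
\[
\|\tilde Q-Q^\pi\|_\mu^2\ge c\,(|\cS|H^3+nH^2)R^2/T
\]
with probability at least $1/7$.
\end{theorem}

Hence, over this class of MDPs, \eqref{eq:rate} is the minimax sample complexity for every fixed $\delta<1/7$ and all sufficiently small $\varepsilon$.

\subsection{Nearly Minimal Width}
Let $\chi$ be the least number of linearly independent sets into which $\{\phi_x\}$ can be partitioned. Let $\Delta>0$ be the least sine of the angle between two distinct features. In the \emph{paired initialization}, $m$ is even, the weights $\theta_j^0=\theta^0_{j+m/2}\sim\mathcal N(0,\nu^2I)$ are independent for $j\le m/2$, and $b_j=-b_{j+m/2}=1$. In particular $Q^0=0$.

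\begin{theorem}\label{thm:width}
Let Assumptions~\ref{as:data} and~\ref{as:feat} hold.
\begin{itemize}
\item[(a)] There is $\lambda_1>0$, given in \eqref{eq:lambda1} and depending only on the features and $\mu$, with the following property. Theorem~\ref{thm:main} holds for the paired initialization, with $\lambda=\lambda_1$ and $D=HR$, when \eqref{eq:m1} is replaced by
\begin{equation}\label{eq:m2}
m\ge C_1\frac\chi\Delta\log^{3/2}\frac n\delta,\qquad \nu\ge C_1\frac{n\sqrt m\,H^2R}{\lambda_1\delta}.
\end{equation}
\item[(b)] If $m<\chi$, then $\inf_{\theta,b}\|Q(\theta)-Q^\pi\|_\mu>0$ for Lebesgue almost every $r\in[-R,R]^n$.
\end{itemize}
\end{theorem}

The width in \eqref{eq:m2} does not involve $\varepsilon$, $\gamma$, $\mu$ or $\lambda_0$. For features in general position, $\chi=\lceil n/d\rceil$. So if $d\le n$ and the separation is constant, $\tilde O(n)$ parameters suffice, however anisotropic the features are. For concatenated one-hot codes $\phi_{(s,a)}=(\one_s,\one_a)/\sqrt2$, we have $\chi\le\min\{|\cS|,|\cA|\}$ and $\Delta\ge\sqrt3/2$. The price is the scale $\nu$, which is so large that no gate changes during training. Section~\ref{sec:impl} explains how to avoid choosing it.

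\subsection{Smooth Function Approximation}
The following conditions are Assumptions 4 and 5 of \cite{KZW}.

\begin{assumption}\label{as:smooth}
Each $Q(x;\cdot)$ is bounded by $Q_{\max}$, is $L_1$-Lipschitz and has an $L_2$-Lipschitz gradient. For some $\lambda_2>0$ and all $\theta$, $J(\theta)^\top UJ(\theta)\succeq\lambda_2I$.
\end{assumption}

Put $V=2Q_{\max}+R$ and $\varepsilon_{\mathcal F}=\sup_\theta\min_u\|Q(\theta)+J(\theta)u-T^\pi Q(\theta)\|_\mu$. This is no larger than the fitting error in \cite{KZW}.

\begin{theorem}\label{thm:smooth}
Let Assumptions~\ref{as:data}(i) and~\ref{as:smooth} hold, and use fresh batches. Let $\omega>0$, $\beta\le\lambda_2/(2HL_2V)$, $\ell=\log(4K/\delta)$ and $N\ge C_1L_1^4\ell/\lambda_2^2$. With probability at least $1-\delta$,
\[
\|Q^K-Q^\pi\|_\mu\le q^K\|Q^0-Q^\pi\|_\mu+2H\varepsilon_{\mathcal F}+C_3H\big(\omega+\sqrt{\ell/N}\big),
\]
where $C_3$ depends only on $L_1,V,\lambda_2$.
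\end{theorem}

The bound of \cite[Theorem 3.3]{KZW} has an additional term proportional to $\beta$, which forces $\tilde O(\varepsilon^{-1/2})$ iterations. Here $\beta$ stays fixed. With $\omega=O(\sqrt\varepsilon)$, error $2H\varepsilon_{\mathcal F}+\sqrt\varepsilon$ costs $O(\log(1/\varepsilon))$ iterations and $\tilde O(\varepsilon^{-1})$ samples.

\section{Proof of Section~\ref{sec:results}}
We use the notation
\[
e^k=Q^k-Q^\pi,\qquad\eta=\frac1{10H},\qquad\Lambda=18HD,\qquad\rho=\frac\Lambda{\lambda\sqrt m}.
\]
The concentration inequalities that we quote are stated in Appendix~\ref{app}.

\subsection{Proof of Theorem~\ref{thm:main}}
The network and the damping perturb each tabular step by an amount proportional to the step itself, and the Bellman contraction absorbs this perturbation. Call the initialization \emph{stable} if
\begin{itemize}
\item[(S1)] $\|Q^0\|_\infty\le D-HR$;
\item[(S2)] $G(\theta^0)\succeq2\lambda I$;
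\item[(S3)] each set $F_x=\{j:|\phi_x^\top\theta_j^0|\le\rho\|\phi_x\|\}$ has at most $\eta\lambda m/2$ elements.
\end{itemize}
After the next lemma, stability is the only property of the initialization that we use.

\begin{lemma}\label{lem:init}
Under \eqref{eq:m1}, the independent initialization is stable with probability at least $1-\delta/2$.
\end{lemma}
\begin{proof}
We have $\E\exp(tb_j\max\{0,\phi_x^\top\theta^0_j\})=\frac12+\frac12e^{t^2\nu^2\|\phi_x\|^2/2}\le e^{t^2\nu^2/2}$. Thus $Q^0(x)$ is $\nu$-sub-Gaussian, and (S1) fails with probability at most $\delta/6$.

The matrix $G(\theta^0)$ is an average of $m$ i.i.d.\ positive semidefinite matrices of trace at most one. By Lemma~\ref{lem:matrix}(i), (S2) fails with probability at most $ne^{-m\lambda_0/8}$.

Finally, $|F_x|$ is binomial with success probability at most $\rho/\nu$, and \eqref{eq:m1} gives $\rho/\nu\le\eta\lambda/4$. By Chernoff's bound, (S3) fails with probability at most $ne^{-\eta\lambda m/12}$. Since $D^2/\nu^2\ge2\log(12n/\delta)$, \eqref{eq:m1} makes each of the last two failure probabilities at most $\delta/6$.
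\end{proof}

\begin{lemma}\label{lem:step}
Suppose that the initialization is stable, that $\hat\mu_i\ge\mu/2$ for $i\le k$, and that $\beta\sum_{i\le k}\|y^i\|_\mu\le\Lambda$. Then
\[
\|Q^{k+1}-Q^k-\beta y^k\|_\infty\le\eta\beta\|y^k\|_\mu .
\]
\end{lemma}
\begin{proof}
Let $\Theta=\{\theta:\max_j\|\theta_j-\theta_j^0\|\le\rho\}$. On $\Theta$, a neuron outside $F_x$ keeps its gate at $x$. Each entry of $JJ^\top$ therefore stays within $\eta\lambda$ of its initial value. So $\|G(\theta)-G(\theta^0)\|_F\le\eta\lambda$ and $G(\theta)\succeq\lambda I$ on $\Theta$. Also $\lambda\le\mu_{\min}$, because $G_{xx}\le\mu(x)$.

Suppose $\theta^i\in\Theta$ for some $i\le k$. Substitution in \eqref{eq:gntd} shows that $d^i=(J^i)^\top U\alpha^i$, where
\begin{equation}\label{eq:dual}
J^i(J^i)^\top U\alpha^i+\omega W_i^{-1}\alpha^i=y^i .
\end{equation}
Taking the $\mu$-inner product of \eqref{eq:dual} with $\alpha^i$ gives $\|\alpha^i\|_\mu\le\|y^i\|_\mu/\lambda$. Hence the block of $d^i$ belonging to neuron $j$ satisfies
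\begin{equation}\label{eq:move}
\|d^i_j\|\le\frac1{\sqrt m}\sum_x\mu(x)|\alpha^i(x)|\le\frac{\|y^i\|_\mu}{\lambda\sqrt m}.
\end{equation}
By induction and the definition of $\rho$, all of $\theta^0,\dots,\theta^{k+1}$ lie in $\Theta$.

Only neurons in $F_x$ contribute to the linearization error at $x$, and each contributes at most $\beta\|d_j^k\|/\sqrt m$. By (S3) and \eqref{eq:move},
\[
\|Q^{k+1}-Q^k-\beta J^kd^k\|_\infty\le\eta\beta\|y^k\|_\mu/2 .
\]
By \eqref{eq:dual} and the bound on $\omega$,
\[
\|J^kd^k-y^k\|_\infty\le2\omega\|\alpha^k\|_\mu/\sqrt{\mu_{\min}}\le2\omega\lambda^{-3/2}\|y^k\|_\mu\le\eta\|y^k\|_\mu/2 .
\]
The two estimates together give the claim.
\end{proof}

We turn to the data. Call batch $k$ \emph{good} if
\[
\|W_k-I\|_\mu\le\eta\qquad\text{and}\qquad\|W_k(\hat P_k-P)\|_\mu\le\eta .
\]
Let $\E_t$ denote expectation given $x_t$ and all earlier transitions. Set $\iota_t=1$ if, up to and including time $t$, the current batch has visited $x_t$ at most $2N\mu(x_t)$ times, and $\iota_t=0$ otherwise. This variable is known before $x_t'$ is drawn. It equals one throughout any batch with $\|W_k-I\|_\mu\le\eta$.

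\begin{lemma}\label{lem:good}
A batch fails to be good with probability at most $Cn\exp(-\eta^2N\mu_{\min}/(72\tau))$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:chain} and a union bound handle the first condition. When it holds, $U^{1/2}W_k(\hat P_k-P)U^{-1/2}=N^{-1}\sum_{t\in\cD_k}Z_t$, where
\[
Z_t=\iota_tU^{-1/2}\one_{x_t}(\one_{x_t'}-P^\top\one_{x_t})^\top U^{-1/2}.
\]
These are martingale differences with $\|Z_t\|\le2/\mu_{\min}$ and
\[
\E_tZ_tZ_t^\top\preceq\frac{\iota_t\one_{x_t}\one_{x_t}^\top}{\mu_{\min}\,\mu(x_t)},\qquad
\E_tZ_t^\top Z_t\preceq\frac{\iota_t}{\mu_{\min}}\diag\Big(\frac{P(x_t,\cdot)}{\mu(\cdot)}\Big).
\]
By the truncation, both sums over the batch are at most $(2N/\mu_{\min})I$; the second also uses $\mu^\top P=\mu^\top$. Lemma~\ref{lem:matrix}(ii) gives $\Pr(\|\sum_tZ_t\|\ge N\eta)\le2n\exp(-\eta^2N\mu_{\min}/6)$.
\end{proof}

Define the noise of a batch and the one-step variance by
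\[
\zeta^k=\gamma W_k(\hat P_k-P)Q^\pi,\qquad\sigma^2(x)=\gamma^2\operatorname{Var}_{x'\sim P(x,\cdot)}Q^\pi(x')\le H^2R^2 .
\]
For an $n\times n$ matrix $B$, put $\mathcal V(B)=\sum_x\sigma^2(x)\|B\one_x\|_\mu^2/\mu(x)$.

\begin{lemma}\label{lem:noise}
Let $B_0,\dots,B_{k-1}$ be deterministic with $\|B_i\|_\mu\le b$, and let $u>0$. Outside an event of probability $2e^{-u}$, if the first $k$ fresh batches are good, then
\[
\Big\|\sum_{i<k}B_i\zeta^i\Big\|_\mu\le2\sqrt{\frac uN\sum_{i<k}\mathcal V(B_i)}+\frac{2bHRu}{N\sqrt{\mu_{\min}}}.
\]
\end{lemma}
\begin{proof}
On good batches the sum equals the martingale with increments
\[
\iota_t\gamma\big(Q^\pi(x_t')-PQ^\pi(x_t)\big)\frac{B_i\one_{x_t}}{N\mu(x_t)},\qquad t\in\cD_i .
\]
Their $\mu$-norms are at most $2bHR/(N\sqrt{\mu_{\min}})$. By the truncation, their conditional second moments sum to at most $2\sum_i\mathcal V(B_i)/N$. Apply Lemma~\ref{lem:pinelis}.
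\end{proof}

\begin{lemma}\label{lem:var}
Let $A=I-\beta L$. Then
\[
\mathcal V(I)\le nH^2R^2,\qquad\sum_{i\ge0}\mathcal V(\beta A^i)\le2\beta nH^2R^2,\qquad\mathcal V(L^{-1})\le(2nH^2+4|\cS|H^3)R^2 .
\]
\end{lemma}
\begin{proof}
The first bound is immediate. With entrywise products, the Bellman equation gives
\[
\sigma^2=\gamma^2P(Q^\pi)^2-(Q^\pi-r)^2\le-L(Q^\pi)^2+2rQ^\pi .
\]
Since $L^{-1}$ is nonnegative with row sums $H$, we obtain the total variance bound (compare \cite{AMK})
\begin{equation}\label{eq:tv}
(L^{-1}\sigma^2)(x)\le2H^2R^2\qquad\text{for all }x .
\end{equation}
The matrix $A$ is nonnegative and $\mu^\top A\le\mu^\top$. So $\mu(x)A^i(x,x')\le\mu(x')$, and $\mathcal V(A^i)\le\sum_x(A^i\sigma^2)(x)$. The second bound follows from $\beta\sum_iA^i=L^{-1}$ and \eqref{eq:tv}.

For the third, let $g(x,s)=\sum_{t\ge1}\gamma^t\Pr(s_t=s\mid x_0=x)$, and let $\bar\mu$ be the state marginal of $\mu$. Then
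\[
L^{-1}(x,(s,a))=\one\{x=(s,a)\}+g(x,s)\pi(a|s),\quad\mu(s,a)=\bar\mu(s)\pi(a|s),\quad\sum_x\mu(x)g(x,s)\le H\bar\mu(s).
\]
Consequently
\[
\mathcal V(L^{-1})\le2\sum_x\sigma^2(x)+2\sum_s\sum_x\frac{\mu(x)g(x,s)}{\bar\mu(s)}\Big[g(x,s)\sum_a\pi(a|s)\sigma^2(s,a)\Big].
\]
The bracket is at most $(L^{-1}\sigma^2)(x)$, so \eqref{eq:tv} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:init} and~\ref{lem:good}, with probability at least $1-3\delta/4$ the initialization is stable and all batches used are good. We work on this event.

\emph{Part (a).} Define $\xi^0=0$ and $\xi^{k+1}=A\xi^k+\beta\zeta^k$. Put $u=\log(16K/\delta)$ and $h=5HR\sqrt{nu/N}$. The condition on $N$ gives $N\mu_{\min}\ge u$ and $\beta Kh\le H^2R\le HD$. By Lemmas~\ref{lem:noise} and~\ref{lem:var}, outside a further event of probability $\delta/4$,
\[
\|\zeta^k\|_\mu\le h\quad(k<K),\qquad\|\xi^k\|_\mu\le h\quad(k\le K).
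\]
We have $y^k=W_k^{-1}\zeta^k-Le^k+\gamma(\hat P_k-P)e^k$. On a good batch, $\|W_k^{-1}-I\|_\mu$ and $\|\hat P_k-P\|_\mu$ are at most $2\eta$. Therefore
\begin{equation}\label{eq:y}
\|y^k-\zeta^k+Le^k\|_\mu\le2\eta(\|e^k\|_\mu+h),\qquad\|y^k\|_\mu\le3(\|e^k\|_\mu+h).
\end{equation}
We show by induction that $a_k:=\|e^k-\xi^k\|_\mu\le q^k\|e^0\|_\mu+2h$. This is clear for $k=0$. Suppose it holds up to some $k<K$. By (S1), $\|e^0\|_\mu\le D$, so $\|e^i\|_\mu\le q^iD+3h$ for $i\le k$. Hence
\[
\beta\sum_{i\le k}\|y^i\|_\mu\le6HD+12\beta Kh\le\Lambda .
\]
Lemma~\ref{lem:step} and \eqref{eq:y} now give $\|e^{k+1}-Ae^k-\beta\zeta^k\|_\mu\le5\eta\beta(\|e^k\|_\mu+h)$. Since $\|A\|_\mu\le1-\beta/H$,
\[
a_{k+1}\le\Big(1-\frac\beta H\Big)a_k+\frac\beta{2H}(a_k+2h)=qa_k+2(1-q)h .
\]
This closes the induction and yields $\|e^K\|_\mu\le q^K\|e^0\|_\mu+3h$.

\emph{Part (b).} Drop the batch index, and let $\hat Q$ be the fixed point of $\hat T$. We claim that $\|y^k\|_\infty\le2Dq^k$. For $k=0$ this follows from (S1). If it holds up to $k$, then $\beta\sum_{i\le k}\|y^i\|_\mu\le4HD\le\Lambda$. By Lemma~\ref{lem:step}, $Q^{k+1}=Q^k+\beta(y^k+z)$ with $\|z\|_\infty\le\eta\|y^k\|_\infty$. Now
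\[
y^{k+1}=(\hat TQ^{k+1}-\hat TQ^k)+(1-\beta)y^k-\beta z,
\]
and $\hat T$ is a $\gamma$-contraction in the sup norm. So
\[
\|y^{k+1}\|_\infty\le\big(\gamma\beta(1+\eta)+1-\beta+\beta\eta\big)\|y^k\|_\infty\le q\|y^k\|_\infty ,
\]
which proves the claim. By contraction again,
\begin{equation}\label{eq:opt}
\|Q^K-\hat Q\|_\infty\le H\|y^K\|_\infty\le2HDq^K .
\end{equation}

It remains to bound $e=\hat Q-Q^\pi$. It solves $\hat Le=\zeta$, where
\[
\hat L=W(I-\gamma\hat P)=L+(W-I)L-\gamma W(\hat P-P).
\]
Thus $\|L^{-1}(\hat L-L)\|_\mu\le3\eta H<1/2$, and $\|e\|_\mu\le2\|L^{-1}\zeta\|_\mu$. Apply Lemma~\ref{lem:noise} with $B_0=L^{-1}$, $b=H$ and $u=\log(8/\delta)$. Since $N\mu_{\min}\ge H^2u$, outside an event of probability $\delta/4$,
\[
\|e\|_\mu\le4\big(\sqrt{\mathcal V(L^{-1})}+HR\big)\sqrt{u/N}.
\]
Lemma~\ref{lem:var} and \eqref{eq:opt} give the stated bound.
\end{proof}

\begin{remark}
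The proof of \eqref{eq:opt} uses neither the linearity of $\hat T$ nor the stationarity of $\mu$. Let $\mu$ be any distribution of full support, suppose $\hat\mu\ge\mu/2$, and replace $Q^k(x_t')$ in \eqref{eq:gntd} by $\max_aQ^k(s_t',a)$. From a stable initialization, GNTD with replay then converges linearly to the optimal Q function of the empirical MDP.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}
We apply Assouad's method in the following form.

\begin{lemma}\label{lem:assouad}
Consider MDPs indexed by $z\in\{0,1\}^b$ with common $r$ and $\mu$, and disjoint sets $\cX_1,\dots,\cX_b$ of mass $w/b$ each. Suppose that changing $z_i$ from $0$ to $1$ alters only the rows of $P$ in $\cX_i$, each by Kullback--Leibler divergence at most $k_0$. Suppose that $Q^\pi$ on $\cX_i$ depends only on $z_i$, and that its two values differ by at least $g$ at every point of $\cX_i$. If $Twk_0/b\le1/2$, then for every estimator there is a $z$ with $\Pr(\|\tilde Q-Q^\pi\|_\mu^2\ge wg^2/32)\ge1/7$.
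\end{lemma}
\begin{proof}
In both sampling models each $x_t$ has law $\mu$. By the chain rule, changing $z_i$ changes the law of the data by divergence at most $Twk_0/b\le1/2$. By Pinsker's inequality the total variation distance is at most $1/2$.

Draw $z$ uniformly, and decode $z_i$ by choosing the candidate closer to $\tilde Q$ in $\mu$-norm on $\cX_i$. Each bit is wrong with probability at least $1/4$. Hence at least $b/8$ bits are wrong with probability at least $1/7$. Each wrong bit contributes at least $(w/b)g^2/4$ to the squared error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $p=1/(4H)\le1/8$, and arrange the states in pairs $(i,+),(i,-)$. We give one family for each term, and bound divergences by $\chi^2$-divergences.

\emph{First family.} Let $1\le i\le b=|\cS|/2$ and $h^2=|\cS|H/(2T)\le1/2$. State $(i,\pm)$ has reward $\pm R$. Under every action it moves to a uniform state with probability $p$, moves to $(i,\mp)$ with probability $p_i=p(1+hz_i)$, and otherwise stays. The state transition matrix is symmetric, so $\mu$ is uniform. The Bellman equation is solved by
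\[
Q^\pi((i,\pm),a)=\pm\frac R{1/H+\gamma(p+2p_i)} .
\]
The denominators are at most $9/(4H)$, so $g=hHR/21$ is a valid gap. Lemma~\ref{lem:assouad} applies with $\cX_i=\{(i,\pm)\}\times\cA$, $w=1$ and $k_0=2ph^2$. It gives squared error at least $c|\cS|H^3R^2/T$.

\emph{Second family.} Let $0\le i<|\cS|/2$ and $h^2=nH/(2T)\le1/2$. State $(0,\pm)$ has reward $\pm R$. Under every action it stays with probability $1-p$, and otherwise moves to a uniform state with $i\ge1$. For $i\ge1$, state $(i,\pm)$ has reward zero, and action $a$ leads to $(0,\pm)$ with probability $(1+hz_{ia})/2$ and to $(0,\mp)$ otherwise.

For every $z$, the stationary distribution spreads mass $w=p/(1+p)\in[1/(5H),1/(4H)]$ uniformly over the states with $i\ge1$, and splits the rest equally between $(0,+)$ and $(0,-)$. With $v=R/(1/H+\gamma p)\ge4HR/5$,
\[
Q^\pi((0,\pm),a)=\pm v,\qquad Q^\pi((i,\pm),a)=\pm\gamma hz_{ia}v\quad(i\ge1).
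\]
There are $b=(|\cS|/2-1)|\cA|\ge n/4$ bits, with blocks $\{((i,\pm),a)\}$. Lemma~\ref{lem:assouad} applies with $k_0=h^2$ and $g=2hHR/5$. It gives squared error at least $cnH^2R^2/T$.

In both families $\mu_{\min}\ge1/(5nH)$. Every row of $P^2$ dominates $p/2$ times a common distribution, so $\tau\le CH$ by coupling. Take the family with the larger lower bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:width}}
Let $\Phi$ be the matrix with rows $\phi_x^\top$. A direct concentration bound for the Gram matrix needs width proportional to $\|\Phi\|^2$, which can be of order $n$ even when $\chi$ is small. We first replace the features by better spread ones. The objective below is that of the regularized Tyler estimator \cite{SBP}, a relative of Forster's transform \cite{For}.

\begin{lemma}\label{lem:tyler}
There is a matrix $M$ with $0\prec M\preceq I$ such that the unit vectors $u_x=M^{1/2}\phi_x/\|M^{1/2}\phi_x\|$ satisfy $\sum_xu_xu_x^\top\preceq2\chi I$.
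\end{lemma}
\begin{proof}
For $M\succ0$ with eigenvalues $t_1,\dots,t_d$, let
\[
f(M)=\frac1{2\chi}\sum_x\log(\phi_x^\top M\phi_x)-\log\det M+\operatorname{tr}M .
\]
If the features indexed by $Y$ are independent, write their rows as $BO$, where $B$ is invertible and $O$ has orthonormal rows. Hadamard's inequality and eigenvalue interlacing give
\[
\prod_{x\in Y}\phi_x^\top M\phi_x\ge\det(B)^2\det(OMO^\top)\ge\det(B)^2\prod_{i=1}^d\min\{1,t_i\}.
\]
Applying this to each of the $\chi$ parts of a partition yields
\[
f(M)\ge\text{const}+\sum_{i=1}^d\Big(\tfrac12\log\min\{1,t_i\}-\log t_i+t_i\Big).
\]
Each summand is positive and tends to infinity as $t_i\to0$ or $t_i\to\infty$. So $f$ has a minimizer $M\succ0$. Multiplying $\nabla f(M)=0$ on both sides by $M^{1/2}$ gives $\sum_xu_xu_x^\top=2\chi(I-M)$, which implies both inequalities.
\end{proof}

Let $E_j=\diag(\one\{\phi_x^\top\theta_j^0>0\})_{x}$, and define the gate kernel $\Gamma_{xx'}=\E[(E_j)_{xx}(E_j)_{x'x'}]$. The next argument is the one used for the tangent kernel in \cite[Section 4]{BELM}. We write $\circ$ for the entrywise product.

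\begin{lemma}\label{lem:gate}
We have $\Gamma\succeq\kappa I$, where $\kappa=\Delta/(54\sqrt{\log(2n)})$.
\end{lemma}
\begin{proof}
Let $Y$ be the matrix of cosines between the features. Then $\Gamma_{xx'}=\frac14+\frac1{2\pi}\arcsin Y_{xx'}$. In the series $\arcsin t=\sum_{i\ge0}a_it^{2i+1}$, we have $a_i=\binom{2i}i4^{-i}/(2i+1)\ge i^{-3/2}/6$ for $i\ge1$. Every $Y^{\circ(2i+1)}$ is positive semidefinite by Schur's product theorem.

For $i\ge i_0=\lceil\log(2n)/\Delta^2\rceil$, the off-diagonal entries of $Y^{\circ(2i+1)}$ are at most $(1-\Delta^2)^i\le1/(2n)$ in absolute value. Hence $Y^{\circ(2i+1)}\succeq I/2$. It follows that
\[
\lambda_{\min}(\Gamma)\ge\frac1{4\pi}\sum_{i\ge i_0}a_i\ge\frac1{12\pi\sqrt{i_0}}\ge\kappa,
\]
where the last step uses $i_0\le2\log(2n)/\Delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
\emph{Part (a).} Fix $M$ as in Lemma~\ref{lem:tyler}, and put
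\begin{equation}\label{eq:lambda1}
\lambda_1=\frac\kappa4\min_x\mu(x)\,\phi_x^\top M\phi_x .
\end{equation}
It suffices to show that the paired initialization is stable with probability at least $1-\delta/2$. Condition (S1) holds because $Q^0=0$.

Let $\Psi_{xx'}=u_x^\top u_{x'}$. This matrix has unit diagonal, and $0\preceq\Psi\preceq2\chi I$ by Lemma~\ref{lem:tyler}. The matrices $E_j\Psi E_j$, $j\le m/2$, are independent and lie between $0$ and $2\chi I$. By Lemma~\ref{lem:gate} and Schur's theorem, their mean is
\[
\Gamma\circ\Psi=(\Gamma-\kappa I)\circ\Psi+\kappa I\succeq\kappa I .
\]
By Lemma~\ref{lem:matrix}(i), their average is at least $\kappa I/2$, except with probability $n\exp(-m\kappa/(32\chi))\le\delta/4$.

Let $S=\diag(\|M^{1/2}\phi_x\|)_x$. Since $M\preceq I$, we have $\Phi\Phi^\top\succeq\Phi M\Phi^\top=S\Psi S$. The diagonal matrices $S$ and $E_j$ commute, so
\[
J^0(J^0)^\top=\frac2m\sum_{j\le m/2}E_j\Phi\Phi^\top E_j\succeq S\Big(\frac2m\sum_{j\le m/2}E_j\Psi E_j\Big)S\succeq\frac\kappa2S^2 .
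\]
This gives (S2). Finally, some $F_x$ is nonempty with probability at most $nm\rho/\nu=18n\sqrt mH^2R/(\lambda_1\nu)\le\delta/4$, which gives (S3).

\emph{Part (b).} The Rado--Horn theorem \cite{Horn} states that a finite family of vectors can be partitioned into $m$ independent sets if and only if every subfamily $Y$ satisfies $|Y|\le m\dim\operatorname{span}Y$. So if $m<\chi$, some set $Y$ of features violates this inequality.

For a fixed pattern of gates, the outputs of \eqref{eq:net} on $Y$ lie in a subspace of dimension at most $m\dim\operatorname{span}Y<|Y|$. There are finitely many patterns. All outputs $Q(\theta)$ therefore lie in a finite union of proper subspaces of $\mathbb R^n$. This union is closed and has measure zero, so $L^{-1}r$ has positive distance from it for almost every $r$.
\end{proof}

\begin{remark}
For unit features with $\|\Phi\|^2=O(\chi)$, the proof works with $M=I$. Then $\lambda_1=\kappa\mu_{\min}/4$, and the required $\nu$ is polynomial in the problem parameters.
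\end{remark}

\begin{remark}
The factor $1/\Delta$ is needed in general for $G(\theta^0)$ to be nonsingular. Let $C\log n\le d\le n/2$ and $h\le1/2$. Choose generic unit vectors $z_x\in\mathbb R^{d-1}$ with $|z_x^\top z_{x'}|\le1/2$ for $x\ne x'$, and set $\phi_x=(\sqrt{1-h^2},hz_x)$. Then $\chi=\lceil n/d\rceil$ and $\Delta\asymp h$. A neuron $(w_1,w')$ has a nonconstant gate only if $\sqrt{1-h^2}|w_1|\le h\max_x|z_x^\top w'|$, which has probability $O(h\sqrt{\log n})$. Each such neuron adds at most $d$ to the rank of $J^0$, and all the others together add at most $d$. By Markov's inequality, full rank with probability $1/2$ requires $m\ge c\chi/(\Delta\sqrt{\log n})$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:smooth}}
We follow the decomposition in \cite{KZW}, but bound the Taylor remainder by the current error instead of by a constant.

\begin{proof}
Let $\Sigma^k=(J^k)^\top UJ^k$, $g^k=(J^k)^\top ULe^k$ and $d_*^k=-(\Sigma^k)^{-1}g^k$. Given $\theta^k$, the estimates $\hat\Sigma^k$ and $\hat g^k$ are unbiased averages of i.i.d.\ terms of norm at most $L_1^2$ and $L_1V$. Note that $N\ge\ell$, because $\lambda_2\le L_1^2$. By Lemma~\ref{lem:pinelis}, with probability at least $1-\delta$, for all $k<K$,
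\[
\|\hat\Sigma^k-\Sigma^k\|_F\le CL_1^2\sqrt{\ell/N}\le\lambda_2/2,\qquad\|\hat g^k-g^k\|\le CL_1V\sqrt{\ell/N}.
\]
The vector $J^kd_*^k$ is the $\mu$-orthogonal projection of $T^\pi Q^k-Q^k=-Le^k$ onto the range of $J^k$. Hence
\[
\|J^kd_*^k+Le^k\|_\mu\le\varepsilon_{\mathcal F},\qquad\lambda_2\|d_*^k\|^2\le\|Le^k\|_\mu^2\le\min\{V^2,2V\|e^k\|_\mu\}.
\]
The identity
\[
d^k-d_*^k=-(\hat\Sigma^k+\omega I)^{-1}\big[\hat g^k-g^k+(\hat\Sigma^k-\Sigma^k+\omega I)d_*^k\big]
\]
now gives $L_1\|d^k-d_*^k\|\le\frac12C_3(\omega+\sqrt{\ell/N})$ for a suitable $C_3=C_3(L_1,V,\lambda_2)$. The Taylor remainder along $\beta d_*^k$ is at most
\[
\tfrac12L_2\beta^2\|d_*^k\|^2\le\frac{L_2V\beta^2}{\lambda_2}\|e^k\|_\mu\le\frac\beta{2H}\|e^k\|_\mu .
\]
Together with $\|I-\beta L\|_\mu\le1-\beta/H$, these bounds give
\[
\|e^{k+1}\|_\mu\le q\|e^k\|_\mu+\beta\varepsilon_{\mathcal F}+\tfrac12\beta C_3\big(\omega+\sqrt{\ell/N}\big).
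\]
Iterating, and using $\beta/(1-q)=2H$, proves the theorem.
\end{proof}

\section{A Scale-Free Implementation of Neural GNTD}\label{sec:impl}
Theorem~\ref{thm:width} chooses $\nu$ and $\omega$ in terms of $\lambda_1$. A small change to the update removes both choices. Use the paired initialization with any $\nu>0$ and the width in \eqref{eq:m2}. Factor the $n\times n$ matrix $J^0(J^0)^\top$ once, and set
\[
\theta^{k+1}=\theta^k+\beta(J^0)^\top\big(J^0(J^0)^\top\big)^{-1}y^k+t_k\theta^0 .
\]
Here $t_k\ge0$ is any number for which every $\phi_x^\top\theta_j^{k+1}$ has the sign of $\phi_x^\top\theta_j^0$. Such a number exists almost surely, and can be found from $nm$ scalar inequalities.

The gates never change, so $Q^k=J^0\theta^k$. Moreover $J^0\theta^0=Q^0=0$, so the added term lies in the null space of the Gauss-Newton subproblem. On the event (S2), which does not depend on $\nu$, we obtain $Q^{k+1}=Q^k+\beta y^k$ exactly. This identity replaces Lemma~\ref{lem:step}, and both conclusions of Theorem~\ref{thm:main} follow with $D=HR$.

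\appendix
\section{Supporting Lemmas}\label{app}

\begin{lemma}[Bernstein form of {\cite[Theorem 3.4]{Pin}}]\label{lem:pinelis}
Let $X_t$ be martingale differences in a Hilbert space, with $\|X_t\|\le b$ and $\sum_t\E_t\|X_t\|^2\le v$ almost surely. For $u>0$, with probability at least $1-2e^{-u}$, we have $\|\sum_tX_t\|\le\sqrt{2vu}+2bu/3$.
\end{lemma}

\begin{lemma}[\cite{Tro12,Tro11}]\label{lem:matrix}
(i) Let $Y_j$ be independent $n\times n$ matrices with $0\preceq Y_j\preceq bI$ and $\sum_j\E Y_j\succeq aI$. Then $\Pr(\lambda_{\min}(\sum_jY_j)\le a/2)\le ne^{-a/(8b)}$.

(ii) Let $Z_t$ be $n\times n$ martingale differences with $\|Z_t\|\le b$. Suppose that $\sum_t\E_tZ_tZ_t^\top\preceq vI$ and $\sum_t\E_tZ_t^\top Z_t\preceq vI$ almost surely. Then $\Pr(\|\sum_tZ_t\|\ge a)\le2n\exp(-a^2/(2v+2ba/3))$.
\end{lemma}

\begin{lemma}[\cite{CLLM}]\label{lem:chain}
Let $x_1,\dots,x_N$ be a stationary, irreducible and aperiodic finite Markov chain with marginal $\mu$ and $1/8$-mixing time $\tau$. For $\eta\in[0,1]$, its empirical distribution satisfies
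\[
\Pr\big(|\hat\mu(x)-\mu(x)|\ge\eta\mu(x)\big)\le C\exp\big(-\eta^2N\mu(x)/(72\tau)\big).
\]
This includes i.i.d.\ sequences, with $\tau=1$.
\end{lemma}

\end{document}
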